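# The Exact Order of the Remainder in Bivariate Estimation with Randomly Truncated Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** A response $Y$ and a covariate $X$ are observed only if $T\le Y$, where $T$ is independent of $(Y,X)$. Gürler and Prewitt (2000) bounded the remainder in the i.i.d. representation of the product-limit estimator of the distribution of $(Y,X)$. They required the support of $T$ to start strictly before that of $Y$, and they excluded the right tail of $Y$. We assume that $Y$ has a continuous distribution and that the support of $T$ starts no later than that of $Y$, and we leave out the trivial case in which truncation causes no bias. For every $\gamma\ge2$ we find, up to constants, the $\gamma$th moment of the supremum of the remainder over the whole plane. We also give necessary and sufficient conditions for this supremum to be $O(n^{-1}\log\log n)$ almost surely, to be $O(n^{-1})$ in probability or in $L^\gamma$, and to have exponential tails on the scale $n^{-1}$. The bounds are applied to kernel density estimation.

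*AMS subject classifications:* 62G05, 62G20, 62G30, 60F15.

*Key words and phrases:* random truncation, bivariate distribution, i.i.d. representation, U-process, kernel density estimator.

## 1. INTRODUCTION

Data are left truncated when a unit enters the sample only if its response $Y$ reaches a random threshold $T$. This happens in follow-up studies with delayed entry and in astronomical surveys, for which Lynden-Bell (1971) proposed a product-limit estimator of the distribution function (d.f.) $F_Y$ of $Y$. When a covariate $X$ is also recorded, the same weights give the estimator $F_n$ of the joint d.f. $F$ introduced by Gürler (1997). Procedures built on $F_n$ are usually analysed by writing $F_n-F$ as an average of i.i.d. terms plus a remainder $R_n$. The size of $R_n$ then decides, for example, which bandwidths may be used in density estimation.

Let $G$ be the d.f. of $T$, and let $a_G$ and $a_{F_Y}$ be the left endpoints of the two supports. The main theorem of Gürler and Prewitt (2000) assumes that $F$ is continuous and $a_G<a_{F_Y}$. It states that the supremum of $|R_n(y,x)|$ over $y<b$, where $F_Y(b)<1$, is $O(n^{-1}\log n)$ almost surely and has $\gamma$th moment $O(n^{-\gamma})$. This extends the univariate result of Gijbels and Wang (1993).

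More is known about almost sure rates without covariates. Stute (1993) allowed $a_G=a_{F_Y}$ under the condition $\int G^{-2}dF_Y<\infty$ and obtained the rate $n^{-1}\log^3n$, again for $y\le b$. In that setting Arcones and Giné (1995) found the exact rate $n^{-1}\log\log n$ by U-process methods. Sánchez Sellero, González Manteiga and Van Keilegom (2005) gave a representation with covariates that is uniform over classes of functions. As Stute and Wang (2008) point out, its moment condition excludes constant envelopes. Stute and Wang cover the whole line under $\int G^{-1}dF_Y<\infty$, with a remainder $o_P(n^{-1/2})$.

In this study $F_Y$ is continuous, $a_G\le a_{F_Y}$, and the supremum is taken over the whole plane. Theorem 1 gives matching upper and lower bounds for each moment of order $\gamma\ge2$, in every such model in which truncation causes a bias. Theorem 2 identifies the models in which the best rates hold. Stute's condition turns out to be necessary and sufficient for the order $n^{-1}$ in probability. A strictly weaker condition is necessary and sufficient for the almost sure order $n^{-1}\log\log n$. No condition on the right tails is needed. To our knowledge, the two-sided moment bounds, the necessary conditions and the validity of these rates up to the right endpoint are new even without a covariate.

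Section 2 contains the notation, four lemmas and the main theorems. Density estimation is treated in Section 3 and examples are given in Section 4. The proofs are collected in the Appendix.

## 2. PRELIMINARIES AND THE MAIN THEOREMS

The following assumption is in force throughout.

**(A)** $T$ is independent of $(Y,X)$, $F_Y$ is continuous, $a_G\le a_{F_Y}$, and $G(Y)$ is not almost surely constant.

The last requirement only removes the case in which $F_n$ is the empirical d.f. of an unbiased sample. Let $\alpha=P(T\le Y)$. The observations $Z_i=(T_i,Y_i,X_i)$ are i.i.d. with the law of $(T,Y,X)$ given $T\le Y$. Put

$$I_i(u)=I(T_i\le u\le Y_i),\qquad J=\sum_{i\le n}I_i,\qquad C=EI_1,\qquad V_n=\frac{J}{nC},\qquad w=\frac{\alpha}{G}.$$

Let $\varphi=\varphi_{y,x}$ be the indicator of $(-\infty,y]\times(-\infty,x]$, where $x=\infty$ is allowed. The estimator is

$$F_n(y,x)=\sum_{i\le n}\frac{S_n(Y_i-)}{J(Y_i)}\,\varphi(Y_i,X_i),\qquad S_n(y)=\prod_{Y_i\le y}\Big(1-\frac1{J(Y_i)}\Big).$$

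We use the following measures on the plane, whose first coordinate is called $u$:

$$\Lambda=\frac{F}{1-F_Y(u)},\qquad \Lambda_n=\sum_{i\le n}\frac{\delta_{(Y_i,X_i)}}{J(Y_i)},\qquad M_i=\delta_{(Y_i,X_i)}-I_i\Lambda,\qquad \bar M_n=\frac1n\sum_{i\le n}M_i.$$

Intervals of integration always refer to $u$, and $|\mu|$ is the total variation measure of $\mu$. With $L_n(y)=\int_{u\le y}d\bar M_n/C$, the representation of Gürler (1997) reads

$$F_n(y,x)-F(y,x)=\bar\xi_n(y,x)+R_n(y,x),\qquad \bar\xi_n(y,x)=\int\varphi w\,d\bar M_n-\int\varphi L_n\,dF. \tag{2.1}$$

For $b$ with $0<F_Y(b)<1$, let

$$R_n^*=\sup_{y,x}|R_n(y,x)|,\qquad R_{n,b}^*=\sup_{y\le b}|R_n(y,\infty)|.$$

We prove upper bounds for $R_n^*$ and lower bounds for $R^*_{n,b}$. Both therefore apply to the supremum considered by Gürler and Prewitt.

**Standardization.** Applying $-\log(1-F_Y)$ to $Y$ and $T$ almost surely preserves $R_n^*$, $R_{n,b}^*$ (with $b$ transformed) and $G(Y)$. All conditions in our theorems depend only on the law of $G(Y)$. In particular, $\sup F_Y/G^\gamma<\infty$, with the supremum over $\{F_Y>0\}$, is equivalent to $P(G(Y)\le t)=O(t^\gamma)$.

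In the lemmas and the Appendix we therefore take $Y$ to be standard exponential. Then $w$ is nonincreasing, right continuous and finite on $(0,\infty)$, with $w\ge\alpha$ and $C=e^{-u}/w$. The first marginal of $\Lambda$ is $du$, and $Y_1$ has density $C$. Since $\int C\,du=1$, (A) gives $1<w(0)\le\infty$.

The first marginals of the $M_i$ are orthogonal martingales in $u$ when the $T_i$ are regarded as known from the start (compare Keiding and Gill (1990)). For $f\ge0$ it follows that

$$E\int f\,d|M_1|=2\int fC\,du,\qquad E\Big(\int f\,dM_1\Big)^2=\int f^2C\,du,\qquad E\Big(\int f\,d|M_1|\Big)^2\le9\int f^2C\,du. \tag{2.2}$$

Below, $\|\cdot\|_q$ is the $L^q(P)$ norm and $\ell_n=\log\log n$. The letters $K$ and $c$ denote positive constants that may depend on $F$, $G$, $\gamma$ and $b$.

For a signed measure $\mu$ and an interval $B$, define

$$A\varphi(u,z)=\varphi(u,z)-e^u\int_{(u,\infty)}\varphi\,dF,\qquad \langle\mu\rangle_B=\sup_{y,x}\Big|\int_BA\varphi_{y,x}\,d\mu\Big|\le|\mu|(B).$$

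We shall restart the estimator at points $a\ge0$. For $u\ge a$ let

$$U_n^a(u)=e^{u-a}\prod_{a<Y_i\le u}\Big(1-\frac1{J(Y_i)}\Big),\qquad L_n^a=L_n-L_n(a),\qquad D_n^a=U_n^a-1+L_n^a,$$

$$\eta_i^a(u)=\int_{(a,u)}\frac{dM_i}{C}+\frac{I_i(u)}{C(u)}-1,\qquad \mu_n^a=e^{-u}U_n^a(u-)(\Lambda_n-\Lambda)-w\bar M_n.$$

Write $\bar\eta_n^a$ for the average of $\eta_1^a,\dots,\eta_n^a$. The superscript is omitted when $a=0$. The first lemma rests on the Duhamel equation for product integrals (Gill and Johansen (1990)).

**LEMMA 1.**

(i) *$R_n(y,x)=\int A\varphi\,d\mu_n$, $\ R_n(y,\infty)=-e^{-y}D_n(y)$, and $D_n^a(y)=-\int_{(a,y]}e^u\,d\mu_n^a$.*

(ii) *If $t\ge a$, then $\mu_n^a=U_n^a(t)\mu_n^t+(U_n^a(t)-1)w\bar M_n$ on $(t,\infty)$, and $\langle\mu_n^a+w\bar M_n\rangle_{(t,\infty)}\le e^{-t}U_n^a(t)$.*

(iii) *Where $J>0$,*
$$\mu_n^a=\frac{D_n^a(u-)-\bar\eta_n^a}{V_n}\,w\bar M_n=(\rho_n^a-\bar\eta_n^a)\,w\bar M_n,\qquad \rho_n^a=\frac{D_n^a(u-)+\bar\eta_n^a(V_n-1)}{V_n}.$$

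(iv) *If $w$ is integrable near $a$, then $v(u):=E\eta_1^a(u)^2=\pi(u)+e^aw(u)-1$, where*
$$\pi(u)=\int_a^ue^s(w(s)-w(u))\,ds,\qquad \int_a^\infty e^{-u}\pi(u)\,du\le w(a).$$

*Proof.* See Appendix.

The two parts of $\eta_1^a(u)$ each have variance of order $e^u$. Part (iv) shows that they cancel enough to make $e^{-u}v(u)$ integrable, and this is why the right tail needs no assumption.

The leading part of the remainder is the U-process $Q_n^a=\sum_{i\ne j\le n}w\eta_j^aM_i$.

**LEMMA 2.** *Let $w(a)<\infty$, let $B\subset(a,\infty)$ be a bounded interval, and let $q\ge2$. Put $H=N\bar\eta_N^a$ and suppose that $w(u)\|H(u)\|_q\le g(u)$ on $B$. With $g_2^2=N\int_Bg^2C\,du$ and $g_\infty=\sup_Bg+\int_Bg\,du$,*

$$\Big\|\max_{n\le N}\langle Q_n^a\rangle_B\Big\|_q\le K\sqrt{qN}\,\Big\|\Big(\int_Bw^2H^2C\,du\Big)^{1/2}\Big\|_q+Kq\,g_2^{2/q}g_\infty^{1-2/q}.$$

*The right side is at most $K(\sqrt q\,g_2+qg_\infty)$, and at most $Kg_2$ if $q=2$.*

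*Proof.* See Appendix.

**LEMMA 3.** *Let $a\in\{0,1\}$ and $w(a)<\infty$. For all $N\ge1$ and $q\ge2$,*
$$P\Big(\max_{N/2<n\le N}\langle\mu_n^a\rangle_{(a,\infty)}>Kq/N\Big)\le Ke^{-q}.$$

*Proof.* See Appendix.

To treat the left tail, take $\tau\in[0,1)$ with $\omega=w(\tau)<\infty$, and put $B=(\tau,1]$. Define

$$\nu_n=\Lambda_n-\Lambda-\bar M_n/C=(1-V_n)(\Lambda_n-\Lambda),\qquad \delta_n=|\nu_n|(0,\tau]+\big(\tau+\Lambda_n(0,\tau]\big)^2,$$

$$\chi_n=n^{-1/2}+\sup_B\big(w^{-3/4}|V_n-1|+|L_n^\tau|\big)+\langle w\bar M_n\rangle_B+\langle w\bar M_n\rangle_{(1,\infty)},$$

$$m_n=\int_Bw^{5/2}\,d|\bar M_n|,\qquad \mathcal E_n=\Big\{\omega^{3/4}\chi_n\le\tfrac12,\ \int_B\frac{d|\bar M_n|}{C}\le3\Big\}.$$

**LEMMA 4.** *Suppose $\int_0^1w\,du<\infty$. Then $R_n^*\le K(1+\delta_n+\chi_n)$ always, and on $\mathcal E_n$*

$$R_n^*\le K\big\{\delta_n+\chi_n^2(1+m_n)+n^{-2}\langle Q_n^\tau\rangle_B+\langle\mu_n^1\rangle_{(1,\infty)}\big\}. \tag{2.3}$$

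*Moreover, for $q\ge2$,*

$$\Big\|\max_{N/2<n\le N}\chi_n\Big\|_q\le K\big\{\sqrt{q/N}+q(\omega+q+\log N)/N\big\}. \tag{2.4}$$

*The constants do not depend on $\tau$.*

*Proof.* See Appendix.

The size of the remainder is expressed through

$$\Psi_r(n)=\int\frac{dF_Y}{(nG)^{r-1}(1+nG)^{r/2}}.$$

**THEOREM 1.** *Assume* (A), *and let $\gamma\ge2$ and $0<F_Y(b)<1$. If $\int G^{1-\gamma}dF_Y<\infty$, then for all large $n$*

$$c\big\{\Psi_2(n)^{\gamma/2}+\Psi_\gamma(n)\big\}\le E(R_{n,b}^*)^\gamma\le E(R_n^*)^\gamma\le K\big\{\Psi_2(n)^{\gamma/2}+\Psi_\gamma(n)\big\}.$$

*Otherwise all four quantities are infinite for every $n$.*

**THEOREM 2.** *Assume* (A) *and let $0<F_Y(b)<1$. The following statements hold for $R_n^*$, and also with $R_{n,b}^*$ in its place.*

(i) *$R_n^*=O(n^{-1}\log\log n)$ almost surely if and only if*
$$\sup\frac{F_Y}{G^2}<\infty\qquad\text{and}\qquad\int_{\{G\ge t\}}\frac{dF_Y}{G^2}=O\big(\log\log(1/t)\big)\quad\text{as }t\downarrow0. \tag{2.5}$$
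*Whether or not (2.5) holds, $\limsup_n nR_n^*/\log\log n>0$ almost surely.*

(ii) *For $0<\gamma\le2$, each of the statements $E(R_n^*)^\gamma=O(n^{-\gamma})$ and $R_n^*=O_P(n^{-1})$ is equivalent to $\int G^{-2}dF_Y<\infty$. For $\gamma>2$, $E(R_n^*)^\gamma=O(n^{-\gamma})$ if and only if $\sup F_Y/G^\gamma<\infty$.*

(iii) *There are $K,c>0$ with $P(nR_n^*>t)\le Ke^{-ct}$ for all $n$ and $t>0$ if and only if $\inf\{G(y):F_Y(y)>0\}>0$.*

*Proofs.* See Appendix.

If $a_G<a_{F_Y}$, all the conditions in Theorem 2 hold. In the setting of Gürler and Prewitt, therefore, $\log n$ is replaced by the optimal $\log\log n$, the moment bounds become an exponential bound, and the restriction $y<b$ disappears.

## 3. KERNEL ESTIMATION OF THE DENSITY

We return to the original scale. Let $\mathcal K$ be a right continuous kernel with compact support and finite total variation $\mathcal V$. For bandwidths $b_y,b_x>0$, let

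$$f_n(y,x)=\frac1{b_yb_x}\int\mathcal K\Big(\frac{y-u}{b_y}\Big)\mathcal K\Big(\frac{x-z}{b_x}\Big)F_n(du,dz).$$

**THEOREM 3.** *Under* (A),

$$f_n(y,x)=\frac1{b_yb_x}\iint(F+\bar\xi_n)(y-b_ys,x-b_xt)\,d\mathcal K(s)\,d\mathcal K(t)+r_n(y,x).$$

*Let $r_n^*$ be the supremum of $b_yb_x|r_n(y,x)|$ over all points and all bandwidths. Then $E(r_n^*)^2\le K\mathcal V^4\Psi_2(n)$ for large $n$, which is $O(n^{-2})$ if $\int G^{-2}dF_Y<\infty$. Under (2.5), $r_n^*=O(n^{-1}\log\log n)$ almost surely.*

*Proof.* Write $\mathcal K((y-u)/b_y)=\int I(u\le y-b_ys)\,d\mathcal K(s)$, and do the same for the other factor. Fubini's theorem and (2.1) give the decomposition with $r_n^*\le\mathcal V^2R_n^*$. Now apply Theorems 1 and 2. ∎

*Remarks.* (1) *Bandwidths.* The variance of a bivariate kernel estimator is typically of order $(nb_yb_x)^{-1}$. The mean square of $r_n$ is uniformly of smaller order once $b_yb_x/(n\Psi_2(n))\to\infty$. If $\int G^{-2}dF_Y<\infty$, this is the usual condition $nb_yb_x\to\infty$. If only $\int G^{-1}dF_Y<\infty$, dominated convergence gives $n\Psi_2(n)\to0$, so the condition still admits bandwidths that tend to zero.

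(2) *Scope.* We do not treat censoring or atoms of $F_Y$, and the constants are not explicit. For $\gamma<2$ we characterize the order $n^{-\gamma}$ but do not find the exact order in the remaining models.

## 4. EXAMPLES

Let $G=F_Y^\beta$ with $\beta>0$, and let $\gamma\ge2$. By Theorem 1, $E(R_n^*)^\gamma$ is finite exactly when $\beta<1/(\gamma-1)$. In that case

$$E(R_n^*)^\gamma\asymp n^{-\min(\gamma,1/\beta)},$$

except that the order is $n^{-2}\log n$ when $\gamma=2$ and $\beta=1/2$. The almost sure rate $n^{-1}\log\log n$ holds exactly when $\beta<1/2$. If $Y$ and $T$ are both exponential, as in the first simulation model of Gürler and Prewitt without censoring, then $G\asymp F_Y$ and $R_n^*$ has infinite second moment.

Next let $G^2=F_Y\log(e/F_Y)$. Here (2.5) holds although $\int G^{-2}dF_Y=\infty$. Thus $R_n^*=O(n^{-1}\log\log n)$ almost surely, while $nR_n^*$ is not bounded in probability.

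## 5. APPENDIX

We first record two inequalities. Let $\xi_i$ be i.i.d. centred random vectors, and let $|\cdot|$ be the supremum of the moduli of countably many linear functionals $f$. The moment form of Talagrand's inequality (Giné, Latała and Zinn (2000), Proposition 3.1) and Doob's inequality give, for $q\ge2$,

$$\Big\|\max_{n\le N}\Big|\sum_{i\le n}\xi_i\Big|\Big\|_q\le K\Big\{E\Big|\sum_{i\le N}\xi_i\Big|+\sqrt{qN}\sup_f\|f(\xi_1)\|_2+q\big\|\max_{i\le N}|\xi_i|\big\|_q\Big\}. \tag{5.1}$$

If $\kappa_i$ are i.i.d. signed measures and $e_i=|\kappa_i|(B)$, then

$$\Big\|\max_{n\le N}\Big\langle\sum_{i\le n}(\kappa_i-E\kappa_i)\Big\rangle_B\Big\|_q\le K\Big\{\sqrt{qN}\,\|e_1\|_2+q\big\|\max_{i\le N}e_i\big\|_q\Big\}. \tag{5.2}$$

To see this, write $\int_BA\varphi\,d\kappa=\int\varphi\,d\tilde\kappa$, where $\tilde\kappa$ has total variation at most $2|\kappa|(B)$. Then

$$\Big(\int(\varphi-\varphi')\,d\tilde\kappa\Big)^2\le2|\kappa|(B)\int|\varphi-\varphi'|\,d|\tilde\kappa|.$$

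Quadrants have polynomial $L^1$ covering numbers, uniformly over probability measures. Averaging the last display over $\kappa$ shows that our functionals have polynomial uniform $L^2$ covering numbers relative to the envelope $|\kappa|(B)$. By the uniform entropy bound (van der Vaart and Wellner (1996), Theorem 2.14.1), the expectation in (5.1) is at most $K\sqrt N\|e_1\|_2$, and (5.2) follows.

The same argument gives (5.2) for random functions of one variable in the supremum norm, with $e_i$ the sum of the supremum and the total variation. This includes real random variables.

### Proof of Lemma 1

We have $dU_n^a=-U_n^a(u-)\,d(\Lambda_n-\Lambda)$ and $1/C=e^uw$. Hence $dD_n^a=-e^ud\mu_n^a$.

On $(a,\infty)$ let $F_n^a=e^{-u}U_n^a(u-)\Lambda_n$. This positive measure has mass at most $e^{-a}$, and $F_n^0=F_n$. Also

$$F_n^a-F=e^{-u}U_n^a(u-)(\Lambda_n-\Lambda)+(U_n^a(u-)-1)F.$$

Insert the formula for $dU_n^a$ in the last term. Fubini's theorem gives

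$$\int_{(a,\infty)}\varphi\,d(F_n^a-F)=\int_{(a,\infty)}A\varphi\,d(\mu_n^a+w\bar M_n),$$

and the left side has modulus at most $e^{-a}$. Fubini's theorem also gives $\bar\xi_n=\int A\varphi\,w\,d\bar M_n$. Parts (i) and (ii) follow, because $A\varphi_{y,\infty}=e^{u-y}I(u\le y)$ and $U_n^a(u)=U_n^a(t)U_n^t(u)$.

For (iii), use $\bar M_n/C=V_n(\Lambda_n-\Lambda)$ and $U_n^a(u-)-V_n=D_n^a(u-)-\bar\eta_n^a$.

For (iv), the two parts of $\eta_1^a(u)$ have variances $\int_a^ue^sw(s)ds$ and $e^uw(u)-1$. Since $EI_1(s)I_1(u)=e^{-u}/w(s)$ for $s\le u$, their covariance is $-(e^u-e^a)w(u)$. This gives $v$. Finally,

$$\int_a^\infty e^{-u}\pi(u)\,du=\int_0^\infty e^{-t}\int_a^\infty(w(s)-w(s+t))\,ds\,dt\le w(a)\int_0^\infty te^{-t}dt.\qquad∎$$

### Proof of Lemma 2

Since $EM_i=0$ and $E\eta_j^a=0$, $Q_n^a$ is a martingale in $n$. By Doob's inequality it suffices to treat $n=N$.

We use the standard decoupling argument. The measure $Q_N^a$ is four times the average, over subsets $\mathcal I$ of $\{1,\dots,N\}$, of the sums over $i\in\mathcal I$, $j\notin\mathcal I$. For fixed $\mathcal I$, take the $Z_j$ from an independent copy of the sample. The missing pairs $(i,j)$ have conditional mean zero, so adding them does not decrease the $L^q$ norm. It is therefore enough to bound $\langle\sum_{i\le N}wHM_i\rangle_B$ with $H$ independent of the $M_i$.

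Apply (5.2) given $H$, with $e_i=\int_Bw|H|\,d|M_i|$. By (2.2), the first term has the stated form. By Minkowski's inequality and (2.2),

$$E\max_ie_i^q\le NE\Big(\int_Bg\,d|M_1|\Big)^q\le9g_2^2g_\infty^{q-2}.$$

This proves the displayed bound. Its first term is at most $K\sqrt q\,g_2$ by Minkowski's inequality, and $g_2^{2/q}g_\infty^{1-2/q}\le q^{1/q}(g_2/\sqrt q+g_\infty)$. ∎

### Proof of Lemma 3

We drop the superscript $a$. On $[a,\infty)$ we have $C\asymp e^{-u}$. Put $\theta_k=Ne^{-k}/q$. Let $k^*$ be the least integer $k\ge a$ with $\theta_k<\theta^*$, where $\theta^*$ is a large constant chosen in Step 2. Then $e^{-k^*}\le Kq/N$. If $k^*=a$, only Step 4 is needed. Otherwise we also have $e^{k^*}\le KN/q$.

Higher order terms will be controlled in $p$-variation, an approach to remainders developed by Dudley and Norvaiša (1999). Take $p=7/4$, and on $[k,k+1]$ let

$$[f]=\sup|f|+\sup_{t_0<t_1<\cdots}\Big(\sum_j|f(t_j)-f(t_{j-1})|^p\Big)^{1/p}.$$

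This norm is submultiplicative. For $f,g$ of bounded variation with $g$ right continuous, the inequality of Young (1936) gives

$$\Big[\int_{(k,\cdot\,]}f\,dg\Big]\le K[f][g]. \tag{5.3}$$

The functions $w$, $e^{-k}/C$ and $e^u\int_{(u,\infty)}\varphi\,dF$ have norm at most $K$, uniformly in $k$ and $\varphi$.

*Step 1: empirical processes.* Let $a\le k<k^*$ and $\theta=\theta_k$. We claim that, outside an event of probability $Ke^{-q}/\theta$,

$$[V_n-1]+\big[e^k\bar M_n((k,\cdot\,]\times(-\infty,x])\big]\le\varepsilon_k:=K\theta_k^{-2/5} \tag{5.4}$$

for all $x$ and $N/2<n\le N$.

Let $\kappa_i$ be the restriction to $[k,k+1]$ of one of the measures $\delta_{(Y_i,X_i)}$, $I_i\Lambda$ and $I(Y_i\ge k)\delta_{(T_i\vee k,0)}$. Each is positive, has mass at most one, and has expected mass at most $Kq\theta/N$. Put $\Sigma_n=\sum_{i\le n}(\kappa_i-E\kappa_i)$. On $[k,k+1]$,

$$I_i(u)=I(Y_i\ge k,\ T_i\vee k\le u)-I(k\le Y_i<u).$$

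So it suffices to show that the d.f. of $\Sigma_n$, as a function of $u$, has norm at most $Kq\theta^{3/5}$.

Apply in each coordinate a quantile transformation that spreads the atoms of the marginal of $E\kappa_1$ uniformly. The old d.f.'s are monotone reparametrizations of the new ones. We may thus assume that $E\kappa_1$ has uniform marginals on the unit square.

Choose $j^*$ with $\theta\le2^{j^*}<2\theta$. There are $O(\theta^2)$ rectangles $\mathcal I\times[0,x]$ with $\mathcal I$ dyadic of length $2^{-j}$, $j\le j^*$, and $x$ a multiple of $2^{-j^*}$. By Bernstein's maximal inequality, outside an event of the stated probability they all satisfy

$$\max_{n\le N}|\Sigma_n(\mathcal I\times[0,x])|\le Kq\log(2\theta)\,(\theta2^{-j})^{1/2}.$$

A strip of width $2^{-j^*}$ has $NE\kappa_1$-mass at most $Kq$. By positivity, the bound extends to all $x$, and for $j=j^*$ it also bounds the total variation on $\mathcal I$.

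Every interval splits into at most two dyadic intervals of each length and at most two parts of the shortest ones. By Minkowski's inequality, the norm is therefore at most

$$Kq\log(2\theta)\sum_{j\le j^*}2^{j/p}(\theta2^{-j})^{1/2}\le Kq\,\theta^{4/7}\log(2\theta)\le Kq\,\theta^{3/5}.$$

This proves (5.4). The exceptional probabilities sum over $k$ to at most $Ke^{-q}$.

*Step 2: higher order terms.* Suppose that (5.4) holds for $a\le k<k^*$. If $\theta^*$ is large, then $[1/V_n]\le2$. The $\varepsilon_k$ grow geometrically, so (5.3) gives $[L_n]+[\bar\eta_n]\le K\varepsilon_k$ on the $k$th interval. By Lemma 1(i), (iii) and (5.3),

$$[D_n]\le|D_n(k)|+K\varepsilon_k(\varepsilon_k+[D_n]).$$

Choose $\theta^*$ so that $K\varepsilon_k\le1/2$ here. Then $[D_n]\le(1+2K\varepsilon_k)(|D_n(k)|+K\varepsilon_k^2)$. Since $D_n(a)=0$ and $\sum_{k<k^*}\varepsilon_k\le K$, iteration gives $[D_n]\le K\varepsilon_k^2$. It follows that $[\rho_n]\le K\varepsilon_k^2$ and $U_n(k^*)\le K$. Using (5.3) again,

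$$\langle\rho_nw\bar M_n\rangle_{(a,k^*]}\le K\sum_{k<k^*}e^{-k}\varepsilon_k^3\le\frac{Kq}N\sum_{k<k^*}\theta_k^{-1/5}\le\frac{Kq}N.$$

*Step 3: the quadratic term.* We have $n^2\bar\eta_nw\bar M_n=Q_n+\sum_{i\le n}w\eta_iM_i$. Since $|\eta_i(u)|\le Ke^u$, (5.2) allows the choice $g=K(\sqrt{qNv}+qe^u)$ in Lemma 2 on $(a,k^*]$. By Lemma 1(iv), $v\le Ke^u$ and $\int vC\,du\le K$. Hence $g_2\le K\sqrt q\,N$ and $g_\infty\le KN$. By Markov's inequality, $\max_n\langle Q_n\rangle_{(a,k^*]}\le KqN$ outside an event of probability $e^{-q}$.

For the diagonal, let $t=T_i\vee a\le u\le Y_i$. Then

$$\eta_i(u)=e^tw(u)-\int_t^ue^s(w(s)-w(u))\,ds-1,$$

so $|\eta_i(u)|\le Ke^{T_i}+\pi(u)$. Given $T_1$, the variable $Y_1-T_1$ is standard exponential, and thus $E\int e^{T_1}d|M_1|=2Ee^{T_1}\le2/\alpha$. It follows that the variables $\int_{(a,k^*]}w|\eta_i|\,d|M_i|$ have mean at most $K$. They are bounded by $Ke^{k^*}\le KN/q$. By Bernstein's inequality their sum is at most $KN$ outside an event of probability $e^{-q}$.

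*Step 4: the extreme tail.* By Lemma 1(ii),

$$\langle\mu_n\rangle_{(k^*,\infty)}\le e^{-k^*}U_n(k^*)+\frac KN\,\Sigma,\qquad \Sigma=\sum_{i\le N}(1+Y_i-k^*)I(Y_i>k^*).$$

Here $Ee^{\Sigma/2}\le\exp(KNe^{-k^*})\le e^{Kq}$. So $\Sigma\le Kq$ outside an event of probability $e^{-q}$. Adding the bounds of Steps 2–4 and using Lemma 1(iii) completes the proof. ∎

### Proof of Lemma 4

Put $\Gamma=\tau+\Lambda_n(0,\tau]$. We have $U_n\le e$ on $[0,1]$, so $|U_n-1|\le e\Gamma$ on $[0,\tau]$. The identity

$$\mu_n=e^{-u}\{\nu_n+(U_n(u-)-1)(\Lambda_n-\Lambda)\}$$

gives $|\mu_n|(0,\tau]\le e\delta_n$. Together with Lemma 1(ii), this proves the first assertion.

On $\mathcal E_n$ we have $V_n\ge1/2$ and $|\rho_n^\tau|\le2|D_n^\tau(u-)|+K\chi_n^2w^{3/2}$ throughout $B$. Let $\Xi=\langle\bar\eta_n^\tau w\bar M_n\rangle_B$. By Lemma 1 and the formula for $A\varphi_{y,\infty}$,

$$|D_n^\tau(y)|\le e\,\Xi+K\chi_n^2m_n+2\int_{(\tau,y]}|D_n^\tau(u-)|\,\frac{d|\bar M_n|}C,\qquad y\in B.$$

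Gronwall's inequality, followed by Lemma 1(iii), yields

$$\sup_B|D_n^\tau|+\langle\mu_n^\tau\rangle_B\le K(\Xi+\chi_n^2m_n).$$

On $B\cap[T_i,Y_i]$ we have $|\eta_i^\tau|\le Kw$, because $\int_0^1w\,du<\infty$. Hence $\Xi\le n^{-2}\langle Q_n^\tau\rangle_B+Km_n/n$. Restarting at $\tau$ and at $1$ by Lemma 1(ii), we obtain

$$R_n^*\le e\big\{\delta_n+\langle\mu_n^\tau\rangle_B+\Gamma\chi_n+\langle\mu_n^1\rangle_{(1,\infty)}\big\}+|U_n(1)-1|\,\chi_n.$$

Since $|U_n(1)-1|\le K(\Gamma+\chi_n+|D_n^\tau(1)|)$ and $\chi_n\le K$ on $\mathcal E_n$, (2.3) follows.

For (2.4), apply (5.2) to each part of $\chi_n$.

- For $L_n^\tau$ and $\langle w\bar M_n\rangle_B$, we have $e_i\le K\omega$, and $\|e_1\|_2\le K$ by (2.2).
- On $(1,\infty)$, we have $e_i\le K(1+Y_i)$, and $\|\max_iY_i\|_q\le K(q+\log N)$.
- On $B$, $w^{-3/4}|V_n-1|\le e\,w^{1/4}|J/n-C|$. For the functions $w^{1/4}I_i$ we have $e_i\le3w(T_i\vee\tau)^{1/4}\le K\omega$ and $Ee_1^2\le K\int G^{-1/2}dG\le2K$. ∎

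### Proof of Theorem 1

Let $\psi(s)=\min(s,s^{3/2})$, $\zeta=\psi(w/n)$ and $\sigma_r^r=nE\zeta(Y_1)^r$. Then $\sigma_r^r\asymp\Psi_r(n)$.

At $Y_1$, the function $F_n(\cdot,\infty)$ jumps by at most one, and $\bar\xi_n(\cdot,\infty)$ jumps by $w(Y_1)/n$. Since $Ew(Y_1)^\gamma=\int w^{\gamma-1}dF_Y$, this settles the infinite case. From now on $Ew(Y_1)^\gamma<\infty$. Then $\int_0^1w\,du<\infty$ and $c/n\le\sigma_2\le Kn^{-1/2}$.

*Upper bound.* Choose $\tau$ with $P(Y_1\le\tau)=1/n$. The monotonicity of $w$ and the Cauchy–Schwarz inequality give, for large $n$,

$$\omega\le K\sqrt n,\qquad \tau\le Kn^{-1/2},\qquad(\omega/n)^{3/2}\le\sigma_2,\qquad\int_Bw^2du\le Kn^2\sigma_2^2. \tag{5.5}$$

We first bound $\delta_n$. We have

$$|\nu_n|(0,\tau]=\sum_{Y_i\le\tau}\Big|\frac1{J(Y_i)}-\frac1{nC(Y_i)}\Big|+\int_0^\tau|V_n-1|\,du. \tag{5.6}$$

Given $Z_i$, the variable $J(Y_i)-1$ is binomial with parameters $n-1$ and $C(Y_i)$. Put $\lambda=nC(Y_i)$. For each fixed $r$, the conditional norms satisfy $\|1/J\|_r\le K\min(1,1/\lambda)$ and $\|J-\lambda\|_r\le K(1+\sqrt\lambda)$. Hence $\|1/J-1/\lambda\|_r\le K\psi(1/\lambda)$.

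The number $n_\tau$ of responses in $(0,\tau]$ has bounded conditional moments of every order. Use $(\sum_{Y_i\le\tau}a_i)^r\le n_\tau^{r-1}\sum_{Y_i\le\tau}a_i^r$ and the conditional Cauchy–Schwarz inequality. This shows that the sum in (5.6) has $L^\gamma$ norm at most $K\sigma_\gamma$. The same holds for $\Lambda_n(0,\tau]^2$, because $\min(1,s)^2\le\psi(s)$.

Next consider the integral in (5.6). Where $w\le n$, we have $\|V_n-1\|_\gamma\le KnC\zeta$. Where $w>n$, we have $|V_n-1|\le K(nC+J)\zeta$. By Jensen's inequality,

$$\int_0^\tau nC\zeta\,du=E\{\zeta(Y_1)\mid Y_1\le\tau\}\le\sigma_2.$$

The $L^\gamma$ norm of a compensator is at most $\gamma$ times that of the increasing process it compensates (the Garsia–Neveu inequality). So $\|\int I_1\zeta\,du\|_\gamma\le\gamma\|\zeta(Y_1)\|_\gamma$. Rosenthal's inequality for nonnegative summands now gives $\|\int_0^\tau J\zeta\,du\|_\gamma\le K(\sigma_2+\sigma_\gamma)$. Altogether, $\|\delta_n\|_\gamma\le K(\sigma_2+\sigma_\gamma)$.

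For each fixed $q$, (2.4) and (5.5) give $\|\chi_n\|_q=O(n^{-1/2})$. The integral in the definition of $\mathcal E_n$ has mean at most $2$, and by (5.2) it deviates from its mean by $O(n^{-1/2})$ in $L^q$. Hence $P(\mathcal E_n^c)$ decreases faster than any power of $n$. By the first assertion of Lemma 4, $\|R_n^*I(\mathcal E_n^c)\|_\gamma\le K(\sigma_2+\sigma_\gamma)$.

It remains to bound the last three terms of (2.3).

- By the Cauchy–Schwarz inequality and (5.5), $Em_n\le2\int_Bw^{3/2}du\le Kn\sigma_2$. The independent nonnegative summands of $m_n$ are at most $2\omega^{5/2}/n\le Kn\sigma_2$. So $\|m_n\|_{2\gamma}\le Kn\sigma_2$ and $\|\chi_n^2(1+m_n)\|_\gamma\le K\sigma_2$.
- On $B$ we have $v\le Kw$ and $|\eta_i^\tau|\le K\omega$. Lemma 2 therefore applies with $N=n$, $q=\gamma$ and $g=K\sqrt n\,w^{3/2}$. By (5.5), $g_2+g_\infty\le Kn^2\sigma_2$.
- By Lemma 3, the last term has $L^\gamma$ norm at most $K/n$.

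Thus $\|R_n^*\|_\gamma\le K(\sigma_2+\sigma_\gamma)$.

*Lower bound.* We may decrease $b$, so let $b\le1$. By Lemma 1(i),

$$e^bR_n(b,\infty)=\int_{(0,b]}\Delta\,d(n\bar M_n)-\int_0^bU_nI(J=0)\,du,\qquad\Delta=\Big(\frac{U_n(u-)}J-\frac1{nC}\Big)I(J>0).$$

The last integral has $L^\gamma$ norm at most $e\int_0^be^{-nC/\gamma}du\le K\sigma_2^2=o(\sigma_2)$. The first is a martingale with jumps $\Delta(Y_i)$. By the Burkholder–Davis–Gundy and Doob inequalities, its $L^\gamma$ norm is at least

$$c\,\Big\|\Big(\sum_{Y_i\le b}\Delta(Y_i)^2\Big)^{1/2}\Big\|_\gamma\ge c\Big(\int_0^bE\big[|\Delta|^rJ\big]\,du\Big)^{1/r},\qquad r\in\{2,\gamma\}. \tag{5.7}$$

Suppose first that $w(0)<\infty$, so that $\sigma_2+\sigma_\gamma\asymp1/n$. The upper bound gives $D_n=O_P(1/n)$. By Lemma 1(iii), $n^2\Delta(u)^2J(u)$ converges in law to $v(u)/C(u)$ times the square of a standard normal variable. Since $v\ge w-1>0$ near zero, Fatou's lemma shows that (5.7) with $r=2$ is at least $c/n$.

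Now let $w(0)=\infty$, and write $\lambda=nC(u)$. We show that, for small $b$,

$$E\big[|\Delta|^rJ\big]\ge c\lambda\,\psi(1/\lambda)^r,\qquad u\le b. \tag{5.8}$$

If $\lambda\le1/(2e)$, then $|\Delta|\ge1/(2\lambda)$ when $J>0$, and (5.8) follows.

If $\lambda>1/(2e)$ and $C\le1/2$, then $P(J\ge\lambda+\sqrt\lambda)\ge c_0>0$ for large $n$, uniformly in $u$. This follows from the Poisson and normal limits of the binomial law along subsequences. By the upper bound and (2.2), $\|U_n(u)-1\|_2\le Kn^{-1/2}$ on $[0,1]$. So there is $K_0\ge1$ with $P(U_n(u-)>1+K_0n^{-1/2})\le c_0/2$. Take $b$ so small that $K_0\sqrt C\le1/2$ on $(0,b]$. With probability at least $c_0/2$, we then have $J\ge\lambda$ and

$$\lambda|\Delta|\ge1-\frac{1+\lambda^{-1/2}/2}{1+\lambda^{-1/2}}\ge c\lambda^{-1/2}.$$

This proves (5.8). As $\zeta$ is nonincreasing, the integral of (5.8) over $(0,b]$ is at least $cP(Y_1\le b)\sigma_r^r$. The lower bound now follows from (5.7). ∎

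### Proof of Theorem 2

*Step 1: consequences of Theorem 1.* Since $\Psi_2(n)\le n^{-2}\int G^{-2}dF_Y$, the condition in (ii) is sufficient for $\gamma\le2$.

Let $\gamma>2$. Necessity follows from $\Psi_\gamma(n)\ge2^{-\gamma/2}P(G(Y)\le1/n)$. Conversely, suppose $P(G(Y)\le t)\le Kt^\gamma$. Then $\int G^{-2}dF_Y<\infty$. Splitting according to $nG\in(2^{j-1},2^j]$ gives

$$\Psi_\gamma(n)\le Kn^{-\gamma}\Big(\sum_{j\le0}2^j+\sum_{j>0}2^{j(1-\gamma/2)}\Big)\le Kn^{-\gamma}.$$

Of (ii), it remains to show that $R_{n,b}^*=O_P(1/n)$ implies $\int G^{-2}dF_Y<\infty$. This is done in Step 5.

*Step 2: an almost sure reduction.* Suppose that

$$\int_0^1w^{15/8}du<\infty. \tag{5.9}$$

Let $N$ run through the large powers of two, let $N/2<n\le N$, and put $q=2\ell_N$. Then $\sum_Ne^{-q}<\infty$. Take $\tau=\inf\{u\ge0:w(u)\le N^{2/5}\}$, so that $\omega\le N^{2/5}$. By (5.9),

$$\tau\le KN^{-3/4},\qquad NP(Y_1\le\tau)\le KN^{-3/20},\qquad NE\int_0^\tau|V_N-1|\,du\le K\sqrt N\int_0^\tau\sqrt w\,du\le KN^{-1/20}.$$

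For fixed $\tau$, $n\int_0^\tau|V_n-1|\,du$ is a submartingale in $n$. By the Borel–Cantelli lemma, almost surely for large $N$, no $Y_i$ with $i\le N$ lies in $(0,\tau]$ and $\int_0^\tau|V_n-1|\,du\le1/n$. Hence $\delta_n\le K/n$ and $\sup_{[0,1]}|L_n|\le K\chi_n$.

By (2.4), $\chi_n^2=O(\ell_n/n)$ almost surely and $\chi_n^2=O_P(1/n)$. The strong law, applied to the corresponding integrals over $(0,1]$, shows that eventually $m_n\le K$ and $\mathcal E_n$ occurs. Lemmas 3 and 4 now give

$$R_n^*\le Kn^{-2}\langle Q_n^\tau\rangle_B+O(\ell_n/n)\quad\text{a.s.} \tag{5.10}$$

*Step 3: sufficiency in (i).* Condition (2.5) says that

$$w(u)\le Ku^{-1/2}\ \text{ on }(0,1],\qquad\int_0^1w^2I(w\le t)\,du=O(\log\log t)\ \text{ as }t\to\infty. \tag{5.11}$$

In particular (5.9) holds. In the spirit of the truncation arguments of Giné, Kwapień, Latała and Zinn (2001), split $B$ into three intervals:

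$$B_1:\ w\le(N/q)^{1/3},\qquad B_2:\ (N/q)^{1/3}<w\le qN^{1/3},\qquad B_3:\ w>qN^{1/3}.$$

Let $H=N\bar\eta_N^\tau$. By (5.2), $\|H(u)\|_r\le K\sqrt{rNw(u)}$ on $B$ for $2\le r\le q$.

On $B_1$ use Lemma 2 with $g=K\sqrt{qN}w^{3/2}$. Then $g_2\le KqN$ and $g_\infty\le KN$, so the second term in that lemma is at most $KqN$. The first term has the same bound, provided that

$$\Big\|\Big(\int_{B_1}wH^2du\Big)^{1/2}\Big\|_q\le K\sqrt{qN}. \tag{5.12}$$

The part $NL_N^\tau(u-)$ of $H$ satisfies (5.12) by (2.4). To the other part apply (5.1) in $L^2(B_1,du)$, with $\xi_i=\sqrt w\,(I_i/C-1)$. We have $E|\xi_1|^2\le Kq$ and $|\xi_1|^2\le KN/q$. For a unit vector $f$, (5.11) and Hardy's inequality give

$$E\Big(\int f\xi_1du\Big)^2\le K\iint_{s<u}|f(s)f(u)|\,w(s)^{1/2}w(u)^{3/2}\,ds\,du\le K\iint_{s<u}\frac{|f(s)f(u)|}{s^{1/4}u^{3/4}}\,ds\,du\le K.$$

This proves (5.12). Thus $P(\max_n\langle Q_n^\tau\rangle_{B_1}>KqN)\le e^{-q}$.

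On $B_2$, Lemma 2 with exponent $2$ gives

$$P\big(\max_n\langle Q_n^\tau\rangle_{B_2}>qN\big)\le Kq^{-2}\int_{B_2}w^2du.$$

On $B_3$, (2.2) gives $E|Q_N^\tau|(B_3)\le KN^{3/2}\int_{B_3}\sqrt w\,du$. By Doob's inequality,

$$P\big(\max_n\langle Q_n^\tau\rangle_{B_3}>qN\big)\le Kq^{-1}\sqrt N\int_{B_3}\sqrt w\,du.$$

On $B_2\cup B_3$ we have $q\asymp l(u):=\log\log w(u)$. A given $u$ lies in $B_2$ for $O(\log l(u))$ values of $N$. It lies in $B_3$ only if $N\le Kw(u)^3/l(u)^3$. Summed over $N$, the last two probabilities are therefore at most

$$K\int_{\{u\le1,\ l\ge1\}}w^2l^{-3/2}du\le K\sum_{k\ge0}2^{-3k/2}\,2^k<\infty,$$

by (5.11). The Borel–Cantelli lemma and (5.10) give $R_n^*=O(\ell_n/n)$ almost surely.

*Step 4: a first necessary condition.* We may again take $b\le1$. We show that $R_{n,b}^*=O_P(\ell_n/n)$ implies (5.9).

Fix $\beta\in(1/3,1)$ and put $\varepsilon=n^{-1}\log n$. Condition on the smallest response being $u$, where $w(u)>n^\beta$. For large $n$ this forces $u\le b$. With $\lambda=n/w(u)$, the jump of $R_n(\cdot,\infty)$ at $u$ is $1/J-1/\lambda$. Here $J-1$ is binomial with parameters $n-1$ and $C(u)/P(Y_1>u)$, and its variance is comparable to $\lambda$.

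If the jump has modulus at most $\varepsilon$, then $\lambda\ge1/2$ and $|J-\lambda|\le2\lambda^2\varepsilon=o(\sqrt\lambda)$, uniformly in $u$. For $\lambda\ge1/2$ and an independent copy $J'$ of $J$, the Paley–Zygmund inequality gives $P(|J-J'|\ge c\sqrt\lambda)\ge c$. So the conditional probability of such a small jump is bounded away from one. Hence

$$P\big(\max_{i\le n}w(Y_i)>n^\beta\big)\le KP(R_{n,b}^*>\varepsilon/2)\to0.$$

It follows that $nP(w(Y_1)>n^\beta)\to0$ for every $\beta>1/3$. Thus $Ew(Y_1)^r<\infty$ for all $r<3$, and $r=23/8$ gives (5.9).

*Step 5: necessity in (i) and (ii).* Suppose that $R_{n,b}^*$ is $O_P(1/n)$, or is $O(\ell_n/n)$ almost surely. By Step 4, the conclusions of Step 2 are available. For $0\le a<b$ define the canonical kernels

$$h_a(Z_1,Z_2)=\int_{(a,b]}\Big(\frac{I_2}C-1\Big)\frac{dM_1}C,\qquad\tilde h_a=h_a(Z_1,Z_2)+h_a(Z_2,Z_1).$$

From the definition of $\nu_n$,

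$$n^{-2}\sum_{i,j\le n}h_a(Z_i,Z_j)=\int_{(a,b]}(V_n-1)^2\,d(\Lambda_n-\Lambda)-\nu_n(a,b].$$

The following bounds hold almost surely for large $n$. The diagonal contributes at most $K/n$, because $|h_a(Z_i,Z_i)|\le\int_{(0,1]}C^{-2}d|M_i|$, which is integrable. The integral with respect to $\Lambda_n$ is at most $K\chi_n^2m_n$. For $u\le1$,

$$|S_n(u)-e^{-\Lambda_n(0,u]}|\le\sum_{Y_i\le1}J(Y_i)^{-2}\le Kn^{-2}\sum_{i\le n}w(Y_i)^2\le K/n.$$

Therefore $\exp(u-\Lambda_n(0,u])=1-L_n(u)+D_n(u)+O(1/n)$. When $R_{n,b}^*$ is small, taking logarithms gives $|\nu_n(0,u]|\le K(R_{n,b}^*+\chi_n^2)$ for $u\le b$. Consequently

$$\sup_a\Big|\sum_{i<j\le n}\tilde h_a(Z_i,Z_j)\Big|\le Kn^2\Big\{R_{n,b}^*+\chi_n^2+\int_0^1(V_n-1)^2du\Big\}. \tag{5.13}$$

The last integral has mean $O(1/n)$. It is $O(\ell_n/n)$ almost surely, by the law of the iterated logarithm for square integrable vectors in Hilbert space (Ledoux and Talagrand (1991), Chapter 8).

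The dominant part of $h_a$ is $k_a=I(a<Y_1\le b)\,I_2(Y_1)/C(Y_1)^2\ge0$. Indeed,

$$k_a-h_a=\int_a^b\frac{I_1I_2}{C^2}\,du+\int_{(a,b]}\frac{dM_1}C.$$

The two terms have second moments at most $K\int_0^1uw^2du$ and $K\int_0^1w\,du$. Both are finite, since $uw(u)\le\int_0^1w$. Hence

$$0\le k_a\le\tilde h_a+d_a,\qquad\sup_a\|d_a\|_2<\infty. \tag{5.14}$$

First let $R_{n,b}^*=O_P(1/n)$. For fixed $a>0$, the statistic $n^{-1}\sum_{i<j}\tilde h_a(Z_i,Z_j)$ converges in law to a weighted sum of independent centred chi-square variables, with variance $E\tilde h_a^2/2$ (Serfling (1980), Section 5.5.2). By (5.13), these limit laws are tight as $a$ varies. Their fourth moments are at most $15$ times their squared variances, so the Paley–Zygmund inequality shows that the variances are bounded. By (5.14), $Ek_a^2=\int_a^bC^{-2}du$ stays bounded as $a\downarrow0$. Thus $\int G^{-2}dF_Y<\infty$, and (ii) is proved.

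Now let $R_{n,b}^*=O(\ell_n/n)$ almost surely. Then $\sum_{i<j\le n}\tilde h_0(Z_i,Z_j)=O(n\ell_n)$ almost surely. By the theorem of Giné, Kwapień, Latała and Zinn (2001), this implies

$$E\min(\tilde h_0^2,t)=O(\log\log t),\qquad E\,\tilde h_0f(Z_1)g(Z_2)\le K\|f(Z_1)\|_2\|g(Z_2)\|_2$$

for all bounded $f$ and $g$. By (5.14), both bounds pass to $k_0$, the second for $f,g\ge0$. Since

$$E\min(k_0^2,t^4)\ge\int_0^bC^{-2}I(1/C\le t)\,du,$$

we obtain the second condition in (5.11). For $u\le b$ take $f=I(Y_1\le u)$ and $g=I(T_2\le u)$. Then $Ek_0fg=u$, $Ef^2\le u/w(u)$ and $Eg^2\le1/w(u)$. Hence $w(u)\le Ku^{-1/2}$, which is the first condition.

*Step 6: the rate in (i) cannot be improved.* Suppose that $R_{n,b}^*=o(\ell_n/n)$ with positive probability. By the Hewitt–Savage law this holds almost surely, and Step 4 gives (5.9). Decreasing $b$ if necessary, fix $0<a<b\le1$ with $w(b)>1$. Then $L_n(a)=O((\ell_n/n)^{1/2})$ and $D_n(a)=o(\ell_n/n)$.

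Steps 1 and 2 of the proof of Lemma 3 apply to the single interval $[a,b]$, with $q=2\ell_N$ and $\theta=N/q$. They give $\int_{(a,b]}\rho_n\,d\bar M_n/C=O((\ell_n/n)^{6/5})$ almost surely. By Lemma 1,

$$\int_{(a,b]}\bar\eta_n\,\frac{d\bar M_n}C=D_n(b)-D_n(a)+\int_{(a,b]}\rho_n\,\frac{d\bar M_n}C=o(\ell_n/n).$$

The left side is a V-statistic with canonical kernel $h(Z_1,Z_2)=\int_{(a,b]}\eta_2\,dM_1/C$, whose diagonal is bounded. Since $M_1$ and $M_2$ are orthogonal martingales, the symmetrized kernel $\tilde h$ has second moment $2\int_a^b(v/C)\,du\in(0,\infty)$. But every nonzero, square integrable, canonical symmetric kernel satisfies $\limsup|\sum_{i<j\le n}\tilde h(Z_i,Z_j)|/(n\ell_n)>0$ almost surely (Dehling (1989); Arcones and Giné (1995)). This contradiction completes the proof of (i).

*Step 7: proof of (iii).* The condition means that $w(0)<\infty$. Its sufficiency is Lemma 3 with $a=0$.

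Let $w(0)=\infty$ and take a small $a\in(0,b]$. The event that $a/2<Y_1\le a$ and $T_2,\dots,T_n>a$ has probability at least $c_a(1-1/w(a))^{n-1}$, with $c_a>0$. On this event $R_n(\cdot,\infty)$ jumps at $Y_1$ by $1-w(Y_1)/n$, so $R_{n,b}^*>1/4$ for large $n$. Letting $a\downarrow0$, we see that $n^{-1}\log P(nR_{n,b}^*>n/4)\to0$. This rules out an exponential bound. ∎
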